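# The Minimum Time Headway of Multiple-Predecessor-Following CACC With Actuation and Communication Delays When Some Predecessors Lie

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest string stable time headway of a platoon in which some vehicles transmit false data. Each vehicle has third-order dynamics with actuation delay $D$ and hears $m$ predecessors with communication delay $D_c$, where $0<D_c\le D$. An unknown, fixed set of vehicles, at most $f$ among any $m$ consecutive ones, transmits arbitrary signals, and no secret keys are available. String stability means an $\mathcal L_2$ bound on speeds, accelerations, and spacing errors that is independent of the platoon length and of the attack. Over all deterministic causal controllers, the infimum of the feasible headways is $D_c/(m-f)$ if $m\ge2f+1$, and $D$ if $m\le2f$. Every larger headway is achieved by an explicit predictor-feedback law, which in the first case broadcasts $(f+1)^2$ signals computed by a network of medians. For $m\ge 2f+1$, a trusted leader, and no disturbances, we also find exactly which headways allow a finite platoon to follow without overshoot. For $m\ge2f+1$ and $f\ge1$, neither linear controllers nor controllers that broadcast only their own commands and measurements can approach the optimum.

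## I. Introduction

### A. Motivation

Samii, Angelopoulos, and Bekiaris-Liberis [1] combine two ways of increasing throughput in cooperative adaptive cruise control (CACC). Predictor feedback compensates a long actuation delay, and multiple-predecessor following (MPF) lets a vehicle react to traffic further ahead. Both depend on what other vehicles say about themselves. In particular, the predictor integrates reported commands whose effect cannot be sensed until one actuation delay later.

Hearing more predecessors exposes a vehicle to more false reports, but it also allows cross-checking. Cross-checking takes time, because the nearer predecessors learn of a maneuver later than the farther ones. Thus the same $m$ links must supply both anticipation and redundancy. We ask how much of the headway reduction survives when some of them lie.

### B. Literature on MPF Designs and Resilient Information Propagation

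Headway conditions for particular linear MPF laws with truthful messages are derived in [1], [4]–[7]. Predictor feedback [2] is applied to adaptive cruise control (ACC) in [3]. Attack-resilient platoon controllers are designed in, e.g., [8], [10], and [9] relates the resilience of nearest-neighbor platoons to their connectivity.

Reliable communication through lying relays is a classical subject [11]. Our locally bounded fault model is that of [12], [13], whose certified propagation algorithm accepts a value once $f+1$ neighbors have accepted it. Protocols that also forward unverified reports appear in [14], [15], and order statistics are used for real-valued consensus in [16]. The need for an honest majority, and the argument that two sets of liars can make two runs indistinguishable, come from this literature.

These works mainly ask whether information can be delivered. A headway depends on how fast it can be delivered, and on whether the resulting feedback loop is string stable. We know of no earlier determination of the optimal headway under false data.

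### C. Contributions

For the model of Section II-A, we prove matching upper and lower bounds on the headway (Theorem 1). The lower bound covers nonlinear, time-varying, non-identical controllers with unlimited messages, and hence every deterministic detection-and-isolation scheme.

The upper bound has two ingredients. The first is a median network that carries real-valued signals past the liars at the optimal speed of $m-f$ vehicles per transmission, with a message size that depends only on $f$. The second is a predictor-feedback law that tolerates the bias the attacker can still induce. No transmitter is trusted, and every vehicle may be disturbed.

Theorem 2 solves the finite-platoon problem without overshoot when the leader is trusted. Theorem 3 shows that both nonlinearity and relaying are needed.

### D. Organization

Section II gives the model and the design, and Section III the results. Section IV works out the smallest nontrivial case, and Section V concludes. The proofs are in Appendices A–C.

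## II. CACC for Heterogeneous Platoons With Delays and Compromised Transmitters

### A. Vehicle Model, Available Information, and Attacks

*a) Vehicle dynamics:* We use the model of [1] with an added disturbance $w_i$:

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-D)+w_i(t),\tag{1}$$

for $i=1,\dots,N$. Here $s_i,v_i,a_i,u_i$ are the spacing, speed, acceleration, and command. The known lags $\tau_i$ lie in a fixed compact subset of $(0,\infty)$. The leader, vehicle $0$, has the same dynamics with $w_0=0$ and an arbitrary command.

All variables are deviations from a steady motion with the desired spacings, and they vanish for $t<0$. We write $x_i(t)=\int_0^tv_i$, so that $s_i=x_{i-1}-x_i$. For a headway $h>0$, the spacing error is $e_i=s_i-hv_i$. Signals are measurable and are identified when they agree almost everywhere.

*b) Available information:* Vehicle $i$ measures $s_i,v_i,a_i,v_{i-1}$ on board. It receives the messages of its $m$ nearest predecessors (all of them if $i<m$) with delay $D_c$, and it knows who sent each message. Throughout,

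$$0<D_c\le D.\tag{2}$$

A *controller* assigns to each vehicle a deterministic causal map from these data to a locally integrable command and an outgoing message. The maps may depend on $i$ and $N$, and the content of the messages is unrestricted.

*c) Attacks:* An *attack* consists of a set $\mathcal F\subset\{0,\dots,N\}$, containing at most $f$ of any $m$ consecutive indices, and of arbitrary signals that replace the messages of the vehicles in $\mathcal F$. Different receivers may get different signals. The set is fixed in time and unknown to the controllers. The attacker knows the control laws and all signals.

A compromised vehicle still receives, senses, and computes correctly. Any departure from its prescribed command is counted in $w_i$.

### B. Resilient Predictor-Feedback CACC Design

*a) Predictor feedback:* Fix $\beta>0$ and let

$$u_i=q_{i,3}+\frac{\tau_i}{\beta^3}\left(s_i+\rho_i-q_{i,1}-3\beta q_{i,2}-3\beta^2q_{i,3}\right),\tag{3}$$

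$$q_i(t)=e^{\Gamma_iD}\begin{bmatrix}0\\v_i(t)\\a_i(t)\end{bmatrix}+\int_{t-D}^te^{\Gamma_i(t-\sigma)}\begin{bmatrix}0\\0\\1/\tau_i\end{bmatrix}u_i(\sigma)\,d\sigma,\qquad \Gamma_i=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau_i\end{bmatrix}.\tag{4}$$

The vector $q_i$ predicts the vehicle's own displacement, speed, and acceleration $D$ seconds ahead. Messages enter only through the correction $\rho_i$.

If $m\le2f$, we take $\rho_i=0$ and $\beta=(h-D)/3$, which is an ACC law. For the rest of this section, $m\ge2f+1$. Let $\varepsilon\in(0,1)$ and

$$\theta=\frac{D_c}{m-f},\qquad\gamma=1-\varepsilon,\qquad H=D+3\beta,\qquad T=\frac{h-\gamma\theta-\varepsilon H}{2\varepsilon}.\tag{5}$$

For $h>\theta$ and small $\varepsilon$ we have $T>0$. Define the stable, causal filters

$$P(s)=\frac{e^{-sD}}{(1+\beta s)^3},\qquad Q(s)=e^{s\theta}P(s),\qquad L(s)=\frac1{(1+Ts)^2},$$

and set, in operator notation,

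$$\rho_i=L\,\frac{1-Q}{s}\,\hat v_i-\varepsilon\,\frac{1-LQ}{s}\,v_{i-1}.\tag{6}$$

Both filters in (6) have integrable impulse responses. The signal $\hat v_i$, defined next, estimates a discounted average of the speeds ahead.

*b) Median network:* For an array $Y=(Y_{\mu,\nu})$ with $0\le\mu\le k$ and $0\le\nu\le l$, define $\mathcal M_{k,l}(Y)=Z_{0,0}$ through the backward recursion

$$Z_{\mu,\nu}=\operatorname{med}\left(Y_{\mu,\nu},\,Z_{\mu+1,\nu},\,Z_{\mu,\nu+1}\right),\qquad Z_{k+1,\nu}=+\infty,\quad Z_{\mu,l+1}=-\infty.\tag{7}$$

This map is real-valued and 1-Lipschitz in the maximum norm. It commutes with adding a constant to all entries.

Each follower broadcasts the signals $y_i^{k,l}$, $0\le k,l\le f$, and uses $\hat v_i=y_i^{f,f}$. For $i\le m$, all these signals equal the measured speed $v_{i-1}$. For $i>m$, we set $y_i^{k,l}(t)=\mathcal M_{k,l}(Y)$ with

$$Y_{\mu,\nu}=\gamma^{m-p}\,\tilde y_{i-m+p}^{\,f-\mu,\,f-\nu}\!\left(t-D_c-\tfrac{k+l-p}{2}\theta\right)+(1-\gamma^{m-p})\,v_{i-1}(t),\qquad p=\mu+\nu.\tag{8}$$

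Here $\tilde y_j$ is what vehicle $j$ actually sends to vehicle $i$. Since $p\le k+l$, only messages that have already arrived are used.

The signal $y_i^{k,l}$ is a conditional report based on the $k+l+1$ farthest predecessors. It is not too high if at most $k$ of them lie, and not too low if at most $l$ of them lie. Such a report can be forwarded before the nearer predecessors have confirmed it. It is useful because the windows of sender and receiver overlap: if $\mu$ liars are located in the overlap, at most $f-\mu$ are located beyond it.

## III. String Stability Analysis

### A. Main Results

The closed loop is nonlinear, so we replace the transfer-function condition of [1] by a length-independent gain, as in [17]. Let $\|\cdot\|$ be the $\mathcal L_2$ norm in time. For a family of signals, write $\|e\|^2=\sum_{i=1}^N\|e_i\|^2$.

A controller is *resiliently string stable* if there is a constant $C$ such that

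$$\max_{i}\|v_i\|+\|e\|+\|a\|\le C\left(\|v_0\|+\|a_0\|+\|w\|\right)\tag{9}$$

for every $N$, every leader maneuver, all disturbances, and every attack. The false messages do not appear on the right-hand side. In particular, they cannot move a platoon that is cruising undisturbed.

**Theorem 1.** *Consider (1) under (2) and the attacks of Section II-A. Let*

$$h^*=\begin{cases}\dfrac{D_c}{m-f},&m\ge2f+1,\\[2mm] D,&m\le2f.\end{cases}\tag{10}$$

*(i) For every $h>h^*$, the design of Section II-B, with $\varepsilon$ sufficiently small when $m\ge2f+1$, is resiliently string stable. If $w=0$ and $v_0(t)\to v_{\rm ss}$, then under every attack $v_i\to v_{\rm ss}$, $a_i\to0$, and $s_i\to hv_{\rm ss}$.*

*(ii) For $h<h^*$, no controller is resiliently string stable. For large $N$, the best constant in (9) is at least a positive multiple of $\sqrt N$, even if $w=0$ and the leader is never compromised.*

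*Proof:* See Appendix A.

Thus each liar costs one predecessor of look-ahead as long as the liars are a minority in every window. Once they can fill half of a window, communication does not lower the infimal headway at all.

A trusted leader allows a stronger guarantee. Permit individual headways $h_i>0$, and put

$$\bar h_i=h_1+\dots+h_i,\qquad R_n=nm-2f\lfloor n/2\rfloor,\qquad n_i=\min\{n\ge0:R_n\ge i\}.\tag{11}$$

**Theorem 2.** *Assume (2), $m\ge2f+1$, $w=0$, and that the leader is never compromised. The following are equivalent.*

*(a) Some controller ensures, for every maneuver and attack, that $\sup|v_i|\le\sup|v_{i-1}|$ for all $i$, and that $s_i\to h_iv_{\rm ss}$ whenever $v_0\to v_{\rm ss}$.*

*(b) $\bar h_i\ge n_iD_c$ for $i=1,\dots,N$.*

*(c) Some controller of the form (3), (4), broadcasting $(f+1)^2$ signals per follower, ensures $v_i(t)=v_0(t-\bar h_i)$ for every maneuver and attack.*

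*Proof:* See Appendix B.

In (c), the attack has no effect on the motion, which is a delayed replay of the leader as in [18], [19]. No $\mathcal L_p$ norm of the speed or acceleration grows along the platoon. Each physical gap is an integral of the leader's physical speed, so it stays positive while the leader moves forward.

**Theorem 3.** *Assume (2), $f\ge1$, and $m\ge2f+1$, and consider a resiliently string stable controller.*

*(i) If every message consists only of the sender's command and on-board measurements, then*

$$h\ge\frac{(m-f)D_c}{m(m-2f)}=\left(1+\frac{f^2}{m(m-2f)}\right)h^*.\tag{12}$$

*(ii) If the controller is linear, then $h\ge D$.*

*Proof:* See Appendix C.

Part (i) covers any nonlinear processing of the signals exchanged in [1], including voting and outlier rejection. For $m=2f+1$, such controllers need $h>D_c/2$ however large $m$ is, whereas $h^*=2D_c/(m+1)$.

*Remark 1:* Our model excludes end-to-end signatures on relayed data. They could lower the first value in (10) by less than one third. Indeed, the proof of Lemma 2 applies with blocks of length $f$ that are silent in both runs, and it gives $h\ge D_c/(m-f/2)$ without any forgery.

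*Remark 2:* Theorem 1 concerns string stability and does not assert collision avoidance under unannounced emergency braking. It does not decide the boundary case $h=h^*$.

### B. Numerical Illustration of the Headway Limits

The table evaluates the formulas, in seconds, for $D=0.7$ and $D_c=0.2$.

| $m$ | $f$ | Optimum $h^*$ | Lower bound with own-data messages | Lower bound for linear laws |
|---|---|---|---|---|
| 2 | 1 | 0.700 | 0.700 | 0.700 |
| 3 | 1 | 0.100 | 0.133 | 0.700 |
| 5 | 2 | 0.067 | 0.120 | 0.700 |
| 8 | 4 | 0.700 | 0.700 | 0.700 |
| 9 | 4 | 0.040 | 0.111 | 0.700 |

### C. Choice of Control Parameters

The only feedback loop within a vehicle is (3), (4). It has a triple pole at $-1/\beta$, so each vehicle is individually stable for every $D$.

The parameter $\varepsilon$ sets the averaging length, about $1/\varepsilon$ vehicles, and (5) then fixes $T$. The attacker closes a loop whose gain is $O(\sqrt\varepsilon)$ for fixed $h>h^*$, and $\varepsilon$ must make this gain smaller than one. A smaller $\varepsilon$ slows the convergence of the spacings. We have not optimized the constants.

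A vehicle needs its own lag, the common parameters, and to know whether it is among the first $m$ followers. It needs neither $N$ nor its absolute position.

## IV. A Worked Example

Take $m=3$ and $f=1$. Omitting time shifts and setting $\gamma=1$, equations (7) and (8) become

$$y_i^{0,0}=\tilde y_{i-3}^{1,1},\qquad y_i^{1,0}=\min\left(\tilde y_{i-3}^{1,1},\tilde y_{i-2}^{0,1}\right),\qquad y_i^{0,1}=\max\left(\tilde y_{i-3}^{1,1},\tilde y_{i-2}^{1,0}\right),$$

$$y_i^{1,1}=\operatorname{med}\left(\tilde y_{i-3}^{1,1},\ \max\left(\tilde y_{i-2}^{0,1},\tilde y_{i-1}^{0,0}\right),\ \min\left(\tilde y_{i-2}^{1,0},\tilde y_{i-1}^{0,0}\right)\right).$$

Suppose that the first three followers hold the same true value. Then $y^{1,0}$ never exceeds it, and $y^{0,1}$ is never below it. If vehicle $i-3$ lies, vehicles $i-5$, $i-4$, $i-2$, and $i-1$ are honest, and the last two arguments of the median are exact. Otherwise, the first argument is exact and the other two lie on opposite sides of it.

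Any two consecutive links in a chain of dependencies span at least four vehicles. The network therefore advances two vehicles per transmission. The plain median of the three predecessors' estimates must wait for vehicle $i-1$, and advances only one.

## V. Conclusions and Future Work

For common delays with $D_c\le D$ and a fixed, locally bounded set of lying transmitters, we found the infimal string stable headway over all deterministic causal MPF controllers. Predictor feedback with relayed conditional reports achieves every larger headway when the liars are a minority, and plain ACC does so otherwise. Open questions include the case $D_c>D$, compromised sets that change over time, actuator saturation, and whether fewer than $(f+1)^2$ signals suffice for a Lipschitz design.

## Appendix A: Proof of Theorem 1

### 1) The median network

**Lemma 1.** *Let $m\ge2f+1$ and $0<\gamma\le1$, and let $\mathcal F$ be as in Section II-A. Suppose that the real numbers $E_i^{k,l}$ and $b_i$ satisfy $|E_i^{k,l}|\le b_i$ for $1\le i\le m$. Suppose that, for $i>m$, each $E_i^{k,l}$ equals $\mathcal M_{k,l}(Y)$ for some array with*

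$$\left|Y_{\mu,\nu}-\gamma^{i-j}E_j^{f-\mu,f-\nu}\right|\le b_i-\gamma^{i-j}b_j\quad\text{whenever } j=i-m+\mu+\nu\notin\mathcal F.\tag{A.1}$$

*Then $|E_i^{f,f}|\le b_i$ for all $i$.*

*Proof:* For $i>m$, let $\varphi_i(g)$ count the compromised vehicles among $i-m,\dots,i-m+g$, with $\varphi_i(-1)=0$. We show by induction on $i$ that

$$E_i^{k,l}\le b_i\quad\text{if } i\le m\ \text{ or }\ \varphi_i(k+l)\le k.\tag{A.2}$$

Fix $i>m$ and $(k,l)$ with $\varphi_i(k+l)\le k$. Call a cell $(\mu,\nu)$ of the array *covered* if $\mu\le\varphi_i(\mu+\nu-1)$. The cell $(0,0)$ is covered, so it suffices to prove $Z_{\mu,\nu}\le b_i$ for all covered cells. We use downward induction on $p=\mu+\nu$.

Let $(\mu,\nu)$ be covered. Then $Z_{\mu,\nu+1}\le b_i$, because this entry is $-\infty$ or belongs to a covered cell. We need one more argument of the median in (7) to be at most $b_i$. Let $j=i-m+p$.

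- If $j\in\mathcal F$, then $\mu+1\le\varphi_i(p)\le k$. Hence $(\mu+1,\nu)$ is a covered cell of the array, and $Z_{\mu+1,\nu}\le b_i$.
- If $j\notin\mathcal F$ and $j\le m$, then (A.1) gives $Y_{\mu,\nu}\le b_i$.
- If $j\notin\mathcal F$ and $j>m$, consider the index intervals $[j-m,\,j-m+2f-p]$ and $[j-p,\,j-1]$. They are disjoint because $m>2f$, and both lie in $[j-m,\,j-1]$. The second contains $\varphi_i(p-1)\ge\mu$ compromised vehicles, so $\varphi_j(2f-p)\le f-\mu$. By (A.2) for $j$, we have $E_j^{f-\mu,f-\nu}\le b_j$. Then (A.1) gives $Y_{\mu,\nu}\le b_i$.

This proves (A.2). Changing all signs and exchanging the two array indices preserves (7) and (A.1). Hence also $E_i^{k,l}\ge-b_i$ if $\varphi_i(k+l)\le l$. Since $\varphi_i(2f)\le f$, both bounds apply to $E_i^{f,f}$. ∎

### 2) The estimation error

Let $m\ge2f+1$ and $h>\theta$, and take $\varepsilon$ small enough that $\varepsilon T\ge(h-\theta)/4$. Below, $c$ denotes positive constants independent of $\varepsilon$, $N$, the inputs, and the attack. The constants $C_\varepsilon$ may also depend on $\varepsilon$.

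Define the discounted average and its estimation error by

$$\bar v_1=v_0,\qquad \bar v_i(t)=\gamma\bar v_{i-1}(t-\theta)+\varepsilon v_{i-1}(t),\qquad \eta_i=\hat v_i-\bar v_i.$$

For $0\le d<i$, iteration gives

$$\bar v_i(t)=\gamma^d\bar v_{i-d}(t-d\theta)+\varepsilon\sum_{r=0}^{d-1}\gamma^rv_{i-1-r}(t-r\theta).\tag{A.3}$$

Fix $\sigma\in\mathbb R$ and set

$$E_i^{k,l}=y_i^{k,l}\left(\sigma+i\theta-\tfrac{2f-k-l}{2}\theta\right)-\bar v_i(\sigma+i\theta),$$

$$o_i=\sum_{g=0}^{2f}\ \sum_{r=0}^{\min(m,i)-1}\left|v_{i-1}\left(\sigma+i\theta-\tfrac g2\theta\right)-v_{i-1-r}\big(\sigma+(i-r)\theta\big)\right|,$$

$$b_i=\sum_{j=1}^{\min(m,i)}\gamma^{i-j}o_j+\varepsilon\sum_{j=m+1}^{i}\gamma^{i-j}o_j.$$

For $i\le m$, (A.3) with $d=i-1$ expresses $\bar v_i(\sigma+i\theta)$ as a convex combination of the values $v_{i-1-r}(\sigma+(i-r)\theta)$, $r<i$. Hence $|E_i^{k,l}|\le o_i\le b_i$.

For $i>m$, evaluate (8) at $t=\sigma+i\theta-(2f-k-l)\theta/2$, and let $j=i-m+p$. Since $D_c=(m-f)\theta$,

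$$t-D_c-\tfrac{k+l-p}{2}\theta=\sigma+j\theta-\tfrac p2\theta.$$

This is exactly the time argument in $E_j^{f-\mu,f-\nu}$. For $j\notin\mathcal F$, (A.3) with $d=i-j$ therefore yields

$$Y_{\mu,\nu}-\bar v_i(\sigma+i\theta)=\gamma^{i-j}E_j^{f-\mu,f-\nu}+\varepsilon\sum_{r=0}^{i-j-1}\gamma^r\left[v_{i-1}(t)-v_{i-1-r}\big(\sigma+(i-r)\theta\big)\right].$$

The last term has modulus at most $\varepsilon o_i\le b_i-\gamma^{i-j}b_j$. Applying Lemma 1 to the arrays $Y-\bar v_i(\sigma+i\theta)$ gives

$$|\eta_i(\sigma+i\theta)|\le b_i(\sigma).\tag{A.4}$$

Young's inequality in the vehicle index gives $\|b\|\le(1+\sqrt{m/\varepsilon})\|o\|$. Also $\|o\|\le c(\|a_0\|+\|a\|+\|\dot s\|)$, because $\|v_j(\cdot+\delta)-v_j\|\le|\delta|\|a_j\|$ and $v_{j-1}-v_j=\dot s_j$. Thus

$$\|\eta\|\le c\,\varepsilon^{-1/2}\left(\|a_0\|+\|a\|+\|\dot s\|\right).\tag{A.5}$$

### 3) The closed loop

By variation of constants, $q_i(t)$ differs from $(x_i(t+D)-x_i(t),\,v_i(t+D),\,a_i(t+D))$ by an integral of $w_i$ over $[t,t+D]$ with a bounded kernel. Substituting (3) in (1) gives

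$$(1+\beta\partial_t)^3x_i(t)=x_{i-1}(t-D)+\rho_i(t-D)+\tilde w_i(t),\qquad\|\tilde w_i\|\le c\|w_i\|.\tag{A.6}$$

Let $I=\|v_0\|+\|a_0\|+\|w\|$ be finite. The bound (A.4) on $\eta_i$ involves only vehicles ahead of $i$. Induction on $i$ with (6) and (A.6) thus shows that all $\eta_i,v_i,a_i$ belong to $\mathcal L_2$.

We now work at $s=\mathrm j\omega\ne0$. Capital letters denote transforms, with $X_i=V_i/s$ and $\bar X_i=\bar V_i/s$. We keep the symbol $\eta_i$ for its transform. Equations (6) and (A.6) give

$$X_i=P(\gamma+\varepsilon LQ)X_{i-1}+PL(1-Q)\bar X_i+\Xi_i,\qquad \Xi_i=PL\frac{1-Q}{s}\eta_i+\frac{\tilde W_i}{(1+\beta s)^3}.\tag{A.7}$$

Put $\zeta_0=(1-LQ)X_0$, $\zeta_i=X_i-PL\bar X_i$ for $i\ge1$, and $\Lambda=\gamma e^{-s\theta}+\varepsilon PL$. Using $\bar X_{i+1}=\gamma e^{-s\theta}\bar X_i+\varepsilon X_i$ and $Qe^{-s\theta}=P$, we obtain the cascade

$$\zeta_i=\gamma P\zeta_{i-1}+\Xi_i,\qquad \bar X_{i+1}=\Lambda\bar X_i+\varepsilon\zeta_i,\qquad \bar X_1=X_0.\tag{A.8}$$

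By (5), $\Lambda(0)=1$ and $\Lambda'(0)=-h$. Moreover,

$$1-|\gamma P|\ge\varepsilon,\qquad 1-|\Lambda|\ge\frac{\varepsilon T^2\omega^2}{1+T^2\omega^2}.\tag{A.9}$$

Write $|X|$ for the Euclidean norm over $i=1,\dots,N$. For a recursion $z_i=\lambda z_{i-1}+\xi_i$ with $|\lambda|<1$, the Young and Cauchy–Schwarz inequalities give

$$\Big(\sum_{i\ge0}|z_i|^2\Big)^{1/2}\le\frac{|z_0|}{\sqrt{1-|\lambda|}}+\frac{|\xi|}{1-|\lambda|},\qquad \max_i|z_i|\le|z_0|+\frac{|\xi|}{\sqrt{1-|\lambda|}}.\tag{A.10}$$

Let $\varpi=\min(1,|\omega|)$ and $K=|\Xi|+\varpi|X_0|$. Since $|\zeta_0|\le C_\varepsilon\varpi|X_0|$, relations (A.8)–(A.10) imply

$$|\zeta|\le C_\varepsilon K,\qquad |X|\le C_\varepsilon K/\varpi^2,\qquad \max_i|X_i|\le C_\varepsilon K/\varpi.$$

The transform of $e_i$ is

$$\big(1-(1+hs)\Lambda\big)X_{i-1}-(1+hs)(X_i-\Lambda X_{i-1}).$$

The first coefficient has modulus at most $C_\varepsilon\omega^2$. The difference $X_i-\Lambda X_{i-1}$ equals $\zeta_i-\gamma e^{-s\theta}\zeta_{i-1}$ for $i\ge2$, and $\zeta_1+(PL-\Lambda)X_0$ for $i=1$. Its Euclidean norm is therefore at most $C_\varepsilon K$.

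It follows that $\max_i|V_i|$, and the Euclidean norms of the transforms of $a$, $e$, and $\dot s$, can be estimated at each frequency. The first three are at most $C_\varepsilon(1+\omega^2)K$ by the bounds just obtained. So is the fourth, since $\dot s_i$ has transform $s(1-\Lambda)X_{i-1}-s(X_i-\Lambda X_{i-1})$. Finally,

$$(1+\omega^2)K\le C_\varepsilon\left(|\eta|+|\tilde W|+|V_0|+|A_0|\right).$$

Parseval's identity now gives

$$\max_i\|v_i\|+\|e\|+\|a\|+\|\dot s\|\le C_\varepsilon(\|\eta\|+I).\tag{A.11}$$

### 4) The small-gain estimate

System (A.7) is linear in $(\eta,X_0,\tilde W)$. We bound its response to $\eta$ alone more precisely. With $X_0=0$ and $\tilde W=0$, the inequality $|1-Q|\le H|\omega|$ gives

$$|\Xi|\le\frac{H|\eta|}{1+T^2\omega^2}.$$

By (A.8)–(A.10),

$$|\zeta|\le\frac{|\Xi|}{\varepsilon},\qquad|\bar X|\le\frac{1+T^2\omega^2}{T^2\omega^2}|\zeta|,\qquad |X|\le|\bar X|+|\zeta|.$$

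Since $\varepsilon T\ge(h-\theta)/4$, we get

$$\omega^2\left(|X|+|\bar X|\right)\le\frac{3H}{\varepsilon T^2}|\eta|\le c\varepsilon|\eta|,\qquad |\omega||\Xi|\le\frac HT|\eta|\le c\varepsilon|\eta|.$$

Furthermore,

$$|1-P(\gamma+\varepsilon LQ)|\le|1-P|+\varepsilon|1-LQ|\le(H+h)|\omega|.$$

By (A.7), the transform of $\dot s$ thus has norm at most $c\,\omega^2(|X|+|\bar X|)+|\omega||\Xi|\le c\varepsilon|\eta|$. The transform of $a$ has norm $\omega^2|X|\le c\varepsilon|\eta|$. Adding the response to the other inputs, which (A.11) bounds, we obtain

$$\|a\|+\|\dot s\|\le c\varepsilon\|\eta\|+C_\varepsilon I.\tag{A.12}$$

Relations (A.5) and (A.12) give $\|\eta\|\le c\sqrt\varepsilon\|\eta\|+C_\varepsilon I$. Choose $\varepsilon$ so that $c\sqrt\varepsilon\le1/2$. As $\|\eta\|$ is finite, $\|\eta\|\le C_\varepsilon I$, and (A.11) proves (9).

For the ACC law, (A.7) and (A.8) hold with $\varepsilon=1$, $\gamma=0$, $L=Q=1$, and $\eta=0$. Then $\Lambda=P$, $\Lambda'(0)=-h$, and $1-|\Lambda|\ge c\varpi^2$. The proof of (A.11) applies and gives (9) directly.

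### 5) Regulation

Let $w=0$, and suppose that $v_0,\dots,v_{i-1}$ tend to $v_{\rm ss}$. Then $\bar v_i\to v_{\rm ss}$ and $b_i(\sigma)\to0$, so $\hat v_i\to v_{\rm ss}$ by (A.4). From (A.7),

$$v_i=P(\gamma+\varepsilon LQ)v_{i-1}+PL(1-Q)\hat v_i,\qquad s_i=\frac{1-P(\gamma+\varepsilon LQ)}{s}v_{i-1}-PL\frac{1-Q}{s}\hat v_i.$$

These filters, and those giving $a_i$, have integrable impulse responses. Their static gains give $v_i\to v_{\rm ss}$, $a_i\to0$, and

$$s_i\to\left[H+\varepsilon(2T+H-\theta)-(H-\theta)\right]v_{\rm ss}=hv_{\rm ss}.$$

For the ACC law, the same conclusions follow from $v_i=Pv_{i-1}$. Induction on $i$ completes part (i).

### 6) Necessity

**Lemma 2.** *Let $w=0$. Suppose that, when $u_0=0$, no attack with $0\notin\mathcal F$ moves any vehicle. Then for every leader maneuver there is an attack with $0\notin\mathcal F$ under which $x_i=0$ on $[0,D+\ell_i]$ for all $i$. Here $\ell_i=n_iD_c$ if $m\ge2f+1$, and $\ell_i=\max(i-m,0)D$ otherwise.*

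*Proof:* We first choose two disjoint sets of followers, $\mathcal F_A$ and $\mathcal F_B$.

- If $m\ge2f+1$, take the blocks $\{R_n-2f+1,\dots,R_n\}$ for odd $n$. Put the first half of each block in $\mathcal F_A$ and the second half in $\mathcal F_B$. Each set has $f$ elements per period $2m-2f\ge m$.
- If $m\le2f$, divide the residues modulo $m$ into two classes of at most $f$ elements, and divide all followers accordingly.

In both cases, each set contains at most $f$ of any $m$ consecutive indices.

In run A, the leader performs the maneuver and $\mathcal F_A$ is compromised. In run B, $u_0=0$ and $\mathcal F_B$ is compromised. A vehicle that is compromised in one run transmits there the message that its controller computes in the other run. This defines both runs by induction on the vehicle index. Every vehicle in $\mathcal B=\mathcal F_A\cup\mathcal F_B$ transmits the same signal in both runs.

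Set $t_0=0$. For $i\ge1$, let $[0,t_i)$ be the largest initial interval on which vehicle $i$ has the same data in both runs. Its command and computed message agree in the two runs until $t_i$, and its motion agrees until $t_i+D$. Hence

$$t_i\ge\min\Big(t_{i-1}+D,\ \min_{\substack{\max(i-m,0)\le j<i\\ j\notin\mathcal B}}t_j+D_c\Big).\tag{A.13}$$

If $m\le2f$, this gives $t_i\ge t_{i-1}+D$ for $i>m$.

If $m\ge2f+1$, we show that $i>R_n$ implies $t_i\ge(n+1)D_c$. This holds for $n=0$ by (2) and (A.13). Let $i>R_{n+1}$, so that $i-1>R_n$.

- For even $n$, $R_{n+1}=R_n+m$, so every $j\ge i-m$ exceeds $R_n$.
- For odd $n$, $R_{n+1}=R_n+m-2f$, so every $j\ge i-m$ exceeds $R_n-2f$. If also $j\notin\mathcal B$, then $j>R_n$.

Now (A.13) and (2) complete the induction.

Thus $t_i\ge\ell_i$ in both cases. No vehicle moves in run B, so run A has the stated property. ∎

**Lemma 3.** *Let $\lambda>h$, let $c_0$ be a constant, and put $\ell=\lambda N-c_0$. Suppose that, for $w=0$ and every leader maneuver, some attack gives $x_N=0$ on $[0,D+\ell]$. Then, for large $N$, the constant in (9) is at least $c\sqrt N$.*

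*Proof:* Choose a smooth $v_0$ with values in $[0,1]$ that equals $1$ on $[D+1,D+\ell]$, vanishes outside $[D,D+\ell+1]$, and has transitions of fixed shape. Then $\|v_0\|+\|a_0\|\le c\sqrt N$. Also $x_0(t)\ge t-D-1$ for all real $t\le D+\ell$.

Let $G=1/(1+hs)$. The definition of $e_i$ gives $x_i=G(x_{i-1}-e_i)$, and so

$$x_N=G^Nx_0-\sum_{i=1}^NG^{N-i+1}e_i.$$

The impulse response of $G^N$ is a probability density with mean $Nh$. Therefore $(G^Nx_0)(t)\ge t-D-1-Nh$ for $t\le D+\ell$. On $[0,D+\ell]$ we have $x_N=0$, and $G$ has $\mathcal L_2$ gain one. For large $N$ it follows that

$$\sqrt N\,\|e\|\ge\sum_i\|e_i\|\ge\frac{(\ell-1-Nh)^{3/2}}{\sqrt3}.$$

Hence $\|e\|\ge cN$, which proves the claim. ∎

If (9) holds with any finite constant, then $u_0=0$ and $w=0$ force all speeds to vanish. Lemma 2 therefore applies. Since $R_n\le n(m-f)+f$, we have $\ell_N\ge h^*N-c_0$ in both cases. Lemma 3 with $\lambda=h^*$ proves part (ii). ∎

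## Appendix B: Proof of Theorem 2

*(c) implies (a).* This follows from $s_i(t)=\int_{t-\bar h_i}^{t-\bar h_{i-1}}v_0$, where $\bar h_0=0$.

*(a) implies (b).* Under (a), no vehicle moves when $u_0=0$, so Lemma 2 applies. Let $v_0$ rise smoothly and monotonically from $0$ to $1$ on $[D,D+\delta]$ and then stay constant. Under the attack of Lemma 2, $|v_i|\le1$ gives $x_i(t)\le t-D-n_iD_c$ for large $t$. Also $x_0(t)\ge t-D-\delta$. Hence

$$\bar h_i=\lim_{t\to\infty}\big(x_0(t)-x_i(t)\big)\ge n_iD_c-\delta.$$

Letting $\delta\to0$ gives (b).

*(b) implies (c).* For $0\le g\le2f$, put $R_n(g)=R_n$ for odd $n$ and $R_n(g)=R_n+2f-g$ for even $n$. Let

$$n_{i,g}=\min\{n\ge1:R_n(g)\ge i\},$$

so that $n_{i,2f}=n_i$. For $p\le g$ we have $R_{n+1}(g)-m+p\le R_n(2f-p)$. Indeed, this reads $R_n-g+p\le R_n$ for odd $n$, and it is an equality for even $n$. Consequently,

$$n_{i-m+p,\,2f-p}\le n_{i,g}-1\qquad\text{for } i>m,\ p\le g.\tag{B.1}$$

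Let the leader broadcast $u_0$. For $i\le m$, set $y_i^{k,l}(t)=u_0(t-D_c)$. For $i>m$, set $y_i^{k,l}(t)=\mathcal M_{k,l}(Y)$ with

$$Y_{\mu,\nu}=\tilde y_j^{\,f-\mu,f-\nu}\left(t-(n_{i,k+l}-n_{j,2f-p})D_c\right),\qquad p=\mu+\nu,\quad j=i-m+p.$$

By (B.1), these messages have arrived. Apply Lemma 1 with $\gamma=1$, $b_i=0$, and $E_i^{k,l}=y_i^{k,l}(\sigma+n_{i,k+l}D_c)-u_0(\sigma)$. It shows that, under every attack,

$$y_i^{f,f}(t)=u_0(t-n_iD_c).$$

At time $t$, vehicle $i$ can therefore compute $x_0$ and its first three derivatives up to time $t+D-n_iD_c$. Use (3) and (4) with

$$\rho_i(t)=\left[(1+\beta\partial_t)^3x_0\right](t+D-\bar h_i)-x_0(t-\bar h_{i-1}).$$

The first term is available by (b). The second is available because $\bar h_{i-1}+D\ge(n_{i-1}+1)D_c\ge n_iD_c$. Equation (A.6) and induction on $i$ give $x_i(t)=x_0(t-\bar h_i)$. ∎

## Appendix C: Proof of Theorem 3

Let $w=0$. By (9), when $u_0=0$, all states and commands vanish under every attack.

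*(i)* Take any leader maneuver. Compromise the followers whose index is congruent to one of $1,\dots,f$ modulo $m$, and let them transmit zero. Let $[0,t_i)$ be the largest initial interval on which the command and on-board measurements of vehicle $i$ vanish.

Let $\kappa(i)$ count the uncompromised vehicles among $1,\dots,i$, and put $\kappa_n=\kappa(m)+(n-1)(m-2f)$. We claim that, for $n\ge1$,

$$i>m\ \text{ and }\ \kappa(i-1)\ge\kappa_n\quad\Longrightarrow\quad t_i\ge(n+1)D_c.\tag{C.1}$$

By (2), every follower has $t_i\ge D_c$. Those with $i>m$ do not hear the leader, so they have $t_i\ge2D_c$. This is the case $n=1$.

Assume (C.1) for $n$, and let $\kappa(i-1)\ge\kappa_{n+1}$. Then $i-1>m$ and $\kappa(i-2)\ge\kappa_n$. Hence $x_{i-1}=0$ until time $(n+1)D_c+D\ge(n+2)D_c$.

Vehicle $i$ hears exactly $m-f$ uncompromised vehicles. The nearest $m-2f$ of them have $\kappa(j)>\kappa_n$, so (C.1) applies to them. Thus, before time $(n+2)D_c$, vehicle $i$ receives nonzero messages from at most $f$ vehicles.

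Now consider a second run, with $u_0=0$, in which only those vehicles are compromised and they replay these messages. All other messages vanish in that run, since they consist of commands and measurements. Until time $(n+2)D_c$, vehicle $i$ has the same received messages and the same predecessor motion in both runs. Its command and measurements vanish in the second run, and hence in the first. This proves (C.1).

Since $\kappa(N-1)\ge N(m-f)/m-c$, we get

$$t_N\ge\frac{(m-f)D_c}{m(m-2f)}N-c_0.$$

Lemma 3 gives (12).

*(ii)* Add arbitrary perturbations to the followers' messages. The motion is a linear function of $u_0$ and of these perturbations. Perturbing the messages of a single follower is an attack, because $f\ge1$, so it causes no motion when $u_0=0$. By superposition, perturbing the messages of all followers never changes the motion.

In particular, the motion without an attack equals the motion when every follower's message is replaced by zero. In the latter run, $x_N=0$ on $[0,D+(N-m)D]$, as in (A.13). Lemma 3 gives $h\ge D$. ∎
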